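# On the quantile rank of pure integer chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie and Ahmed proved that finitely many rounds of quantile cuts yield the convex hull of a bounded pure integer chance constrained problem, and they raised the question of how many rounds are needed. We study the worst case of this number, the quantile rank, for $n$ variables with values in $\{0,\dots,M\}$. We show that the rank is $O(n^2M^2\log(nM))$, whatever the number of scenarios. For $4\le M\le n^{O(1)}$ we construct linear instances of rank $\Omega(n^2M^2\log n)$, so the bound is tight in this range. For fixed $M\ge4$, three scenarios suffice for the lower bound. Smaller domains behave differently: the worst-case rank is at most $2$ for $M=1$, equals $n+1$ for $M=2$, and lies between $\Omega(n\log n)$ and $O(n^2)$ for $M=3$. Finally, for $14\le M\le n$ we determine the order of the worst-case rank when cuts are derived from groups of up to $2^{\gamma n}$ scenarios, where $\gamma>0$ is a small constant. In this range, groups of polynomial size save at most a constant factor in the worst case.

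## 1 Introduction

In a chance constrained problem (CCP), a decision has to meet a random system of constraints with probability at least $1-\epsilon$. With integer decisions and finitely many scenarios, the problem reads

$$\min_x\Big\{c^\top x:\ x\in S,\ \sum_{i\in[N]:\,x\in\mathcal X^i}p_i\ge1-\epsilon\Big\}.\tag{1}$$

We work under the following assumptions:

- $S\subseteq\{0,\dots,M\}^n$ is the set of integer points of a convex set;
- scenario $i\in[N]$ has probability $p_i$, and $\mathcal X^i\neq\emptyset$ is the set of integer points of a bounded convex set; and
- the feasible region $X$ of (1) is nonempty.

Writing $\mathcal Z=\{\mathcal C\subseteq[N]:\sum_{i\in\mathcal C}p_i\ge1-\epsilon\}$, we have

$$X=\bigcup_{\mathcal C\in\mathcal Z}\Big(S\cap\bigcap_{i\in\mathcal C}\mathcal X^i\Big).$$

A *quantile cut* is found by minimizing a linear function in each scenario separately and using a quantile of the $N$ optimal values as the right-hand side. These cuts arose from the mixing approach to CCPs [9, 11] and have been useful in computation [11, 14]; see also [10]. Xie and Ahmed [15] studied the operation that adds all quantile cuts at once, together with a stronger version that optimizes over groups of $\kappa$ scenarios. They proved that repeating the operation gives $\operatorname{conv}(X)$ after finitely many rounds in the pure integer case. Their proof is a limit argument and gives no bound on the number of rounds. They list this number, the *quantile rank*, among their open questions. We are not aware of an earlier polynomial upper bound for general integer variables, or of a superlinear lower bound in $n$.

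Two related processes are better understood. The largest Chvátal rank of a polytope in $[0,1]^n$ was shown to be $O(n^2\log n)$ in [4] and $\Omega(n^2)$ in [13], and Del Pia [1] recently removed the logarithm from the upper bound. Closer to our subject is convex peeling, which repeatedly deletes the vertices of the convex hull of a finite set. Peeling exhausts $\{0,\dots,M\}^n$ in $O(nM^2)$ rounds [2], and in $\Theta(M^{2n/(n+1)})$ rounds for fixed $n$ [16]. We will see that the quantile closure can behave like a peeling process in which the points of $X$ are protected. Protecting these points can delay the removal of the others by a factor of $n\log n$ beyond the bound of [2].

Let $R_\kappa(n,M)$ be the largest rank of a problem (1) when groups of size $\kappa$ are used, and let $R(n,M)=R_1(n,M)$. Define

$$\sigma=\sigma(n,\kappa):=\min\big\{s\in\mathbb Z_+:\ |\{v\in\mathbb Z^n:\|v\|_2^2\le s\}|>\kappa\big\}.\tag{2}$$

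Thus $\sigma(n,1)=1$, and $\sigma$ is bounded when $\kappa$ is polynomial in $n$. We obtain the following results.

1. For $M\ge2$ and $\kappa\le2^n$, we have $R_\kappa(n,M)\le2+n^2M^2\ln(2nM)/(2\sigma)$.
2. For $4\le M\le n^{O(1)}$, we have $R(n,M)=\Theta(n^2M^2\log n)$. The lower bound is attained by linear instances of polynomial size.
3. With $M=4$, rank $\Omega(n^2\log n)$ already occurs for three scenarios, one of which may be violated.
4. We have $R(n,1)\le2$, $R(n,2)=n+1$, and $\Omega(n\log n)\le R(n,3)\le O(n^2)$. Hence five values per variable are necessary and sufficient for rank of order $n^2\log n$.
5. For $14\le M\le n$ and $\kappa\le2^{\gamma n}$ with $\gamma=10^{-5}$, we have $R_\kappa(n,M)=\Theta(n^2M^2\log n/\sigma)$.

Section 2 describes how a closure acts on lattice points. Section 3 contains the upper bound, and Section 4 contains the two constructions for $\kappa=1$. Small domains are treated in Section 5 and scenario groups in Section 6. Section 7 lists the cases that remain open.

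## 2 Quantile closures and lattice points

We begin with the closures introduced in [15].

**Definition 1** Let $1\le\kappa\le\min_{\mathcal C\in\mathcal Z}|\mathcal C|$. For $\alpha\in\mathbb R^n$ and $K\subseteq\mathbb R^n$, put

$$\beta_\kappa^\alpha(K):=\min_{\mathcal C\in\mathcal Z}\ \max_{\omega\subseteq\mathcal C,\,|\omega|=\kappa}\ \min\Big\{\alpha^\top x:\ x\in K\cap\bigcap_{i\in\omega}\mathcal X^i\Big\},\tag{3}$$

where $\min\emptyset=+\infty$. Let $S_\kappa^0=S$ and

$$S_\kappa^{r+1}:=\{x\in\mathbb R^n:\ \alpha^\top x\ge\beta_\kappa^\alpha(S_\kappa^r)\ \ \forall\alpha\in\mathbb R^n\}.$$

The *$\kappa$-quantile rank* is the least $r\ge1$ with $S_\kappa^r=\operatorname{conv}(X)$. For $\kappa=1$ it is called the *quantile rank*.

The rank is unchanged by integer translations and by appending variables fixed to zero. Our constructions may therefore use any integer box of dimension at most $n$ and side length at most $M$. We write $P^r:=S_\kappa^r\cap\mathbb Z^n$. The unit vectors are $e_i$, the all-one vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

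All our upper bounds rest on the next observation.

**Lemma 1** *For each $r\ge0$ we have $X\subseteq P^{r+1}\subseteq P^r\subseteq S$. Moreover, for every $B\subseteq\mathbb Z^n\setminus X$ with $|B|\le\kappa$,*

$$\operatorname{conv}(X)\subseteq S_\kappa^{r+1}\subseteq\operatorname{conv}(P^r\setminus B).\tag{4}$$

*Proof* Assume inductively that $X\subseteq P^r\subseteq S$. A point $x\in X$ satisfies all scenarios of some $\mathcal C\in\mathcal Z$, so $\beta_\kappa^\alpha(S_\kappa^r)\le\alpha^\top x$ for every $\alpha$. This gives the first inclusion in (4).

Now take any $\mathcal C\in\mathcal Z$. Each point of $B\cap S$ violates a scenario in $\mathcal C$. Choose one such scenario per point, and extend the selection to a set $\omega\subseteq\mathcal C$ of size $\kappa$. Then $S_\kappa^r\cap\bigcap_{i\in\omega}\mathcal X^i\subseteq P^r\setminus B$. Hence $\beta_\kappa^\alpha(S_\kappa^r)\ge\min\{\alpha^\top x:x\in P^r\setminus B\}$ for every $\alpha$, which gives the second inclusion.

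Finally, $B=\emptyset$ yields $P^{r+1}\subseteq\operatorname{conv}(P^r)\cap\mathbb Z^n=P^r$. $\square$

For lower bounds we track how long individual points survive.

**Definition 2** The *depth* of $x\in S$ is $\operatorname{dep}(x):=\sup\{r:x\in P^r\}$.

Points of $X$ have infinite depth. If a point outside $\operatorname{conv}(X)$ has depth at least $r$, then the rank exceeds $r$.

**Lemma 2** *Let $\kappa=1$, $p_i=1/N$ for all $i$, and $\epsilon=k/N$. Suppose that $x\in S$ violates exactly $k+1$ scenarios and is a convex combination of points $x^1,\dots,x^q\in S$, each of which satisfies at least one scenario violated by $x$. Then $\operatorname{dep}(x)\ge1+\min_j\operatorname{dep}(x^j)$.*

*Proof* Let $x^1,\dots,x^q\in P^r$. Then also $x\in P^r$. Given $\alpha$, choose $j$ with $\alpha^\top x^j\le\alpha^\top x$. Let $\mathcal C$ consist of the $N-k-1$ scenarios satisfied by $x$ and one further scenario satisfied by $x^j$. Then $\mathcal C\in\mathcal Z$, and each of its scenarios contains $x$ or $x^j$. Thus $\beta_1^\alpha(S_1^r)\le\alpha^\top x$. Since $\alpha$ was arbitrary, $x\in P^{r+1}$. $\square$

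The following instances allow Lemma 2 to be applied to every nontrivial convex combination.

**Definition 3** Let $S$ be an integer box, and let $\mathcal X^0\subseteq S$ be the nonempty set of integer points of a convex set. The *threshold instance* of $(S,\mathcal X^0)$ has the scenario $\mathcal X^0$ and, for each coordinate $i$ and each two consecutive values $t,t+1$ of that coordinate, the pair of scenarios

$$\{x\in S:x_i\le t\},\qquad\{x\in S:x_i\ge t+1\}.$$

If there are $k$ pairs, then $N=2k+1$, all probabilities are $1/N$, and $\epsilon=k/N$.

**Lemma 3** *A threshold instance has $X=\mathcal X^0$. If $\kappa=1$ and $x\in S$ is a convex combination of points $x^j\in S\setminus\{x\}$, then $\operatorname{dep}(x)\ge1+\min_j\operatorname{dep}(x^j)$.*

*Proof* Every point of $S$ violates exactly one scenario of each pair. Hence $X=\mathcal X^0$, and each point of $S\setminus X$ violates exactly $k+1$ scenarios. Any $x^j\ne x$ is separated from $x$ by some pair. So Lemma 2 applies if $x\notin X$, and otherwise $\operatorname{dep}(x)=\infty$. $\square$

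## 3 An upper bound on the quantile rank

We first recall a standard estimate.

**Lemma 4** *The polytope $\operatorname{conv}(X)$ is described by finitely many inequalities $h(x)\le0$, where each $h$ is affine with integer coefficients and $|h|\le\Delta:=(M\sqrt n)^n$ on $[0,M]^n$.*

*Proof* Complete the direction space of the affine hull of $X$ to $\mathbb R^n$ by unit vectors. The facets, and a system of equations for the affine hull, can then be written with functions $\pm\det(x-v^0,u^1,\dots,u^{n-1})$. Here $v^0\in X$, and each $u^j$ is a unit vector or a difference of two points of $X$. Every column has norm at most $M\sqrt n$, so Hadamard's inequality applies. $\square$

Dillon and Varadarajan [2] bound the length of ordinary peeling by the squared distance from the center of the box. We use a quadratic of the same kind as a weight on the violation of each inequality.

**Theorem 1** *If $M\ge2$ and $\kappa\le2^n$, then*

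$$R_\kappa(n,M)\le2+\frac{n^2M^2\ln(2nM)}{2\sigma}.$$

*Proof* Since $3^n>\kappa\geq 1$, we have $1\le\sigma\le n$. Let

$$\phi(x):=\tfrac12nM^2-\big\|x-\tfrac M2\mathbf 1\big\|^2.$$

On the box, $\sigma\le nM^2/4\le\phi\le nM^2/2$. Fix $h$ as in Lemma 4, and consider the nonincreasing sequence $\mu_r:=\max_{x\in P^r}h(x)/\phi(x)$.

Suppose that $\mu_{r+1}>0$, and let $x$ attain it. By (2), the set

$$B:=\{x'\in\mathbb Z^n:\ h(x')>0,\ \|x'-x\|^2<\sigma\}$$

has at most $\kappa$ elements. It is disjoint from $X$, so by Lemma 1 we can write $x=\mathbb E[x']$ for a random point $x'\in P^r\setminus B$. Every outcome satisfies

$$h(x')\le\mu_r\big(\phi(x')+\|x'-x\|^2-\sigma\big).\tag{5}$$

Indeed, if $\|x'-x\|^2\ge\sigma$, this follows from the definition of $\mu_r$. Otherwise $h(x')\le0$, while the right-hand side is nonnegative.

Since $\mathbb E[\phi(x')+\|x'-x\|^2]=\phi(x)$, taking expectations in (5) gives $h(x)\le\mu_r(\phi(x)-\sigma)$. Therefore

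$$\mu_{r+1}\le\mu_r\exp\big(-2\sigma/(nM^2)\big).$$

We have $\mu_0\le4\Delta/(nM^2)$. By integrality, a positive $\mu_r$ is at least $2/(nM^2)$. Hence $\mu_r\le0$ whenever $r>nM^2\ln(2\Delta)/(2\sigma)$.

This holds for every $h$, so $P^r\subseteq\operatorname{conv}(X)$ for such $r$, and (4) gives $S_\kappa^{r+1}=\operatorname{conv}(X)$. The bound follows from $2\Delta\le(2nM)^n$. $\square$

## 4 Instances of large quantile rank

In this section $\kappa=1$. The proof of Theorem 1 allows about $nM^2$ rounds for each of about $n\log(nM)$ scales of violation. We show that both factors can occur together.

One block of variables, $w$, determines the scale of the violation. A second block, $y$, takes many rounds to peel. Averaging with a feasible point resets $y$ at the price of moving $w$ to the next scale, so the two delays multiply.

### 4.1 Doubling sequences of subset sums

The next lemma is not new. Goemans showed that a doubling sequence of subset sums of $m$ numbers has length $O(m\log m)$. Goldmann gave a matching example based on Håstad's work [6]; see [5, 12]. For completeness we prove the form that we need, using the coin-weighing construction of Lindström [8].

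**Lemma 5** *Let $m=2^b$ with $b\ge2$, and let $J=(b-2)m/2+1$. There are $a\in\mathbb Z^m$, with entries of $O(m\log m)$ bits, and $w^1,\dots,w^J\in\{0,1\}^m$ such that*

$$a^\top w^1>0,\qquad a^\top w^{j+1}\ge2a^\top w^j\quad(1\le j<J).$$

*Proof* Index the coordinates by the subsets $A\subseteq[b]$. For $U\subseteq[b]$, let

$$f_U(w):=\sum_{A\subseteq U}(-1)^{|A|}w_A.$$

For $1\le\ell\le|U|-1$, choose a family $\mathcal F$ of $2^\ell-1$ subsets of $U$ of even size. Define $w^{U,\ell}\in\{0,1\}^m$ by setting $w^{U,\ell}_A=1$ exactly when $A\cap U\in\mathcal F$. Then

$$f_U(w^{U,\ell})=2^\ell-1,\qquad f_{U'}(w^{U,\ell})=0\quad\text{if }U'\not\subseteq U.\tag{6}$$

The second identity holds because adding or removing a fixed element of $U'\setminus U$ pairs off the terms of the sum.

List the nonempty subsets of $[b]$ as $U_1,U_2,\dots$ by nondecreasing size. List the vectors $w^{U_i,\ell}$ in lexicographic order of $(i,\ell)$. There are $\sum_{U\ne\emptyset}(|U|-1)=J$ of them. Define $a$ by

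$$a^\top w=\sum_i(2m+1)^if_{U_i}(w).$$

If $v\in\{-2,\dots,2\}^m$, then $|f_U(v)|\le2m$ for all $U$. So $a^\top v$ has the sign of the last nonzero number in the sequence $f_{U_1}(v),f_{U_2}(v),\dots$. By (6), this number equals $1$ for $v=w^1$ and for every $v=w^{j+1}-2w^j$. $\square$

We will use the reflected vectors $\bar w^j:=2w^j-w^{j+1}$, which satisfy

$$w^j=\tfrac12(w^{j+1}+\bar w^j),\qquad\bar w^j\in\{-1,0,1,2\}^m,\qquad a^\top\bar w^j\le0.\tag{7}$$

In all constructions below, $m$ is the largest power of two not exceeding $n/2$. Thus $J-1=\Omega(n\log n)$.

### 4.2 A matching lower bound

**Theorem 2** *Fix $c_0\ge1$. For all sufficiently large $n$ and all $4\le M\le n^{c_0}$,*

$$R(n,M)=\Theta(n^2M^2\log n),$$

*with constants depending only on $c_0$. The lower bound is attained on a box $S$ with at most $2nM+1$ equally likely scenarios. Each scenario adds one linear inequality with coefficients of $O(n\log n)$ bits.*

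*Proof* The upper bound follows from Theorem 1. For the lower bound, put

$$d=n-m,\qquad L=\lfloor M/4\rfloor,\qquad s=\lfloor c_0\rfloor+1,\qquad T=\lfloor dL^2/(4s)\rfloor.$$

Write $x=(y,w)\in\mathbb Z^d\times\mathbb Z^m$, and take the threshold instance of

$$S=\{-2L,\dots,2L\}^n,\qquad\mathcal X^0=\{(y,w)\in S:a^\top w\le0\}.$$

For $0\le t\le T$, let $Y_t:=\{y\in\{-L,\dots,L\}^d:\|y\|^2\le2st\}$.

*Claim:* If $t<T$, then each $y\in Y_t$ is the midpoint of two distinct points of $Y_{t+1}$.

*Proof* Since $\|y\|^2\le dL^2/2$, at least $d/2$ coordinates satisfy $|y_i|<L$. Sums of $s$ of these coordinates take at most $2sL$ values. As $s>c_0$, we have $\binom{\lceil d/2\rceil}{s}>2sL$ for large $n$. So two different $s$-subsets of these coordinates have the same sum.

Let $v$ be the difference of their incidence vectors. Then $v\ne0$, $v^\top y=0$ and $\|v\|^2\le2s$. The points $y\pm v$ lie in $\{-L,\dots,L\}^d$ and have squared norm at most $\|y\|^2+2s$. $\diamond$

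Fix $j<J$. For $y\in Y_T$, we have

$$(y,w^j)=\tfrac12(0,w^{j+1})+\tfrac12(2y,\bar w^j),$$

and the last point lies in $X$ by (7). Since $w^{j+1}\ne w^j$, Lemma 3 gives $\operatorname{dep}(y,w^j)\ge1+\operatorname{dep}(0,w^{j+1})$. Using the claim and Lemma 3 for $t=T-1,\dots,0$, we obtain

$$\operatorname{dep}(0,w^j)\ge T+1+\operatorname{dep}(0,w^{j+1}).$$

The point $(0,w^1)$ lies outside $\operatorname{conv}(X)$ because $a^\top w^1>0$. Hence the rank exceeds

$$(J-1)(T+1)\ge\frac{(J-1)dL^2}{4s}=\Omega(n^2M^2\log n).\qquad\square$$

### 4.3 Three scenarios

The preceding instances allow many scenarios to be violated. For fixed $M$, this is unnecessary.

**Theorem 3** *For all sufficiently large $n$, there is an instance of (1) with $M=4$, three equally likely scenarios and $\epsilon=1/3$ whose quantile rank is $\Omega(n^2\log n)$. The set $S$ is a box, and each scenario adds five linear inequalities with coefficients of $O(n\log n)$ bits.*

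*Proof* Let $T$ be the largest integer with $3(T+1)+3+m\le n$, so that $T=\Omega(n)$. The variables are $x=(y,u,w)$, where $y=(y^0,\dots,y^T)$, all $y^t$ and $u$ lie in $\mathbb Z^3$, and $w\in\mathbb Z^m$. In $S$, every variable ranges over $\{-2,\dots,2\}$.

Abbreviate $z=\sum_{t=0}^T3^ty^t\in\mathbb Z^3$. For $i=1,2,3$, let $\mathcal X^i$ consist of the points of $S$ with

$$-1\le u_i\le0,\qquad a^\top w\le K(1+u_i),\qquad z_i-z_{i'}\ge1+Ku_i\quad(i'\ne i),$$

where $K=2\|a\|_1+3^{T+2}$. Equivalently, a point of $S$ lies in $\mathcal X^i$ if either

(a) $u_i=-1$ and $a^\top w\le0$, or

(b) $u_i=0$ and $z_i$ is the unique largest entry of $z$.

Alternative (b) cannot hold for two indices at once. Therefore $a^\top w\le0$ on $X$.

Let $Y_t$ be the set of $y$ in which $y^0$ is a unit vector, each of $y^1,\dots,y^t$ is a difference of two distinct unit vectors, and all later blocks vanish. The *color* of $y\in Y_t$ is the index $i$ with $y^t_i=1$. For $i'\ne i$,

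$$z_i-z_{i'}\ge3^t-2\sum_{t'<t}3^{t'}=1.$$

So $(y,0,w^j)$ satisfies scenario $i$ and violates the other two, which we call $i'$ and $i''$.

If $t<T$, then setting $y^{t+1}=\pm(e_{i'}-e_{i''})$ expresses $y$ as the midpoint of two elements of $Y_{t+1}$. Their colors are $i'$ and $i''$.

If $t=T$ and $j<J$, let $y'\in Y_0$ have color $i'$. Then

$$(y,0,w^j)=\frac12(y',0,w^{j+1})+\frac16\sum_{\ell=1}^3\big(2y-y',\ 3e_\ell-\mathbf 1,\ \bar w^j\big).$$

Each of the three points in the sum belongs to $S$ and satisfies (a) for two indices. It therefore lies in $X$ and satisfies scenario $i'$ or $i''$.

In both cases Lemma 2 applies with $k=1$. Backward induction on $t$ gives

$$\min_{y\in Y_0}\operatorname{dep}(y,0,w^j)\ge T+1+\min_{y\in Y_0}\operatorname{dep}(y,0,w^{j+1}).$$

Since $a^\top w^1>0$, the rank exceeds $(J-1)(T+1)=\Omega(n^2\log n)$. $\square$

We close this section with two remarks. First, in both constructions the single inequality $a^\top w\le0$ requires all these rounds, so the delay affects the bound for one linear objective. Second, adding copies of the trivial scenario $S$ while keeping $k$ fixed preserves $X$ and every application of Lemma 2. The same lower bounds on the rank thus occur for arbitrarily small $\epsilon$.

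## 5 Quantile rank over small domains

Again let $\kappa=1$. We show that the assumption $M\ge4$ in Theorem 2 is necessary.

Call coordinate $i$ *fixed* at $x$ if $x_i\in\{0,M\}$. If $x$ is a convex combination, with positive weights, of points of the box, then all these points agree with $x$ in its fixed coordinates.

**Proposition 1** *We have $R(n,1)\le2$ and $R(n,2)=n+1$.*

*Proof* Let $M=1$. Lemma 1 with $B=\{x\}$ shows that no $x\in S\setminus X$ lies in $P^1$. Hence $P^1=X$ and $S_1^2=\operatorname{conv}(X)$.

Let $M=2$, and let $x\in P^{r+1}\setminus\operatorname{conv}(X)$. By Lemma 1, $x$ is a convex combination, with positive weights, of points of $P^r\setminus\{x\}$. Each of these has fewer entries equal to $1$ than $x$ has, and at least one lies outside $\operatorname{conv}(X)$. By induction, every point of $P^r\setminus\operatorname{conv}(X)$ has at least $r$ entries equal to $1$. So $B=P^n\setminus\operatorname{conv}(X)$ has at most one element, and (4) gives $S_1^{n+1}=\operatorname{conv}(X)$.

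Conversely, take the threshold instance of $(\{0,1,2\}^n,\{0\})$. By Lemma 3, a point with $t$ entries equal to $1$ has depth at least $t$. Thus $\operatorname{dep}(\mathbf 1)\ge n$, and the rank is at least $n+1$. $\square$

For $M=3$ we must remove the logarithm from Theorem 1. The idea is that a round with little progress produces many sparse vectors with disjoint supports, and such vectors can occur at only a limited number of scales. The sampling step in Claim 2 is adapted from the lower bound of Katz and Trevisan [7] for locally decodable codes.

**Theorem 4** *We have $R(n,3)=\Omega(n\log n)$ and $R(n,3)=O(n^2)$.*

*Proof* (i) Take the threshold instance with $S=\{-1,0,1,2\}^m$ and $\mathcal X^0=\{w\in S:a^\top w\le0\}$. By (7) and Lemma 3, $\operatorname{dep}(w^1)\ge J-1$. This proves the lower bound.

(ii) Let $n$ be large, and consider any instance with $M=3$. Let $h(x)=g^\top x-g_0$ be as in Lemma 4, and suppose that $h(x^0)>0$ for some $x^0\in P^r$. By Lemmas 1 and 4, it suffices to show that $r=O(n^2)$. Theorem 1 already gives $r\le n^3$.

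We construct points $x^t\in P^{r-t}$ with $h(x^t)>0$ for $t=0,\dots,r$. Given $x^t$ with $t<r$, let $A_t$ be the set of points of $P^{r-t-1}$ that agree with $x^t$ in its fixed coordinates. Note that $x^t\in A_t$.

- If some point of $A_t$ has more fixed coordinates than $x^t$ and has $h$-value at least $h(x^t)/2$, let $x^{t+1}$ be such a point. We call this a *fixing step*.
- Otherwise, let $x^{t+1}$ maximize $h$ over $A_t$, and write $h(x^{t+1})=(1+\eta_t)h(x^t)$ with $\eta_t\ge0$. We call this a *regular step*.

Fixed coordinates stay fixed, so there are at most $n$ fixing steps. Since $1\le h(x^t)\le\Delta$,

$$\sum_{t\text{ regular}}\ln(1+\eta_t)\le\ln\Delta+n=O(n\log n).\tag{8}$$

*Claim 1:* For each regular step $t$ there is a random nonzero vector $v\in\{0,\pm1\}^n$ such that $\mathbb P[v_i\ne0]\le8\eta_t$ for all $i$, and every outcome satisfies

$$\frac{h(x^t)}{8n}\le g^\top v\le\eta_th(x^t).\tag{9}$$

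*Proof* Write $x=x^t$. By Lemma 1, $x=\mathbb E[x']$ for a random $x'\in A_t\setminus\{x\}$. Let $\theta$ be the probability that $x'$ has more fixed coordinates than $x$.

If $x_i=1$, then $\mathbb E[x_i']=1$ implies $\mathbb P[x_i'\ge2]\le\mathbb P[x_i'=0]\le\theta$. The case $x_i=2$ is symmetric. So $\mathbb P[x_i'\ne x_i]\le2\theta$ for all $i$. Since $x'\ne x$, it follows that $\theta\ge1/(2n)$.

The variable $\delta=h(x')/h(x)-1$ has mean zero and is at most $\eta_t$. Because the step is regular, $\delta<-1/2$ whenever $x'$ has an additional fixed coordinate. For the event $E=\{\delta\ge\theta/4\}$, we get

$$0\le-\theta/2+\theta/4+\eta_t\,\mathbb P[E].$$

Thus $\eta_t>0$ and $\mathbb P[E]\ge\theta/(4\eta_t)$.

Let $v=x'-x$, conditioned on $E$. No new coordinate is fixed on $E$, so $v\in\{0,\pm1\}^n$. Moreover, $\mathbb P[v_i\ne0]\le2\theta/\mathbb P[E]\le8\eta_t$. Finally, $g^\top v=\delta h(x)$ gives (9). $\diamond$

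Put $q_t=8n\eta_t$. Since $v\ne0$, Claim 1 implies $q_t\ge1$. A regular step with $q_t>\ln n$ contributes at least $\ln n/(16n)$ to (8), so there are $O(n^2)$ such steps.

Divide the remaining regular steps into classes $Q/2<q_t\le Q$, where $Q\in\{1,2,4,\dots\}$ and $Q\le2\ln n$. Fix one class, and put $\rho=n^{-1/(4Q)}$.

*Claim 2:* There is a set $U\subseteq[n]$ with $|U|\le2\rho n$ that contains, for each step $t$ of the class, the support of some $v\in\{0,\pm1\}^n$ satisfying (9).

*Proof* Fix $t$. The vector of Claim 1 has expected support size at most $Q$. So its support has size at most $2Q$ with probability at least $1/2$.

Among these small supports take a maximal pairwise disjoint family, say with $f$ members. Their union meets every small support, and hence meets the support of $v$ with probability at least $1/2$. This gives $2Qf\cdot Q/n\ge1/2$, so $f\ge n/(4Q^2)$.

Include each coordinate in $U$ independently with probability $\rho$. The $f$ supports are contained in $U$ independently, each with probability at least $\rho^{2Q}=n^{-1/2}$. The probability that none is contained is at most

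$$\exp\big(-\sqrt n/(16\ln^2n)\big)<1/(2n^3).$$

There are at most $n^3$ steps, and $\mathbb P[|U|>2\rho n]\le1/2$. A union bound shows that a suitable $U$ exists. $\diamond$

*Claim 3:* The positive values $g^\top v$, for $v\in\{0,\pm1\}^n$ supported on $U$, are covered by at most $3|U|$ intervals of the form $[\lambda,n\lambda)$.

*Proof* Let $v^1$ have the least positive value. As long as possible, let $v^{j+1}$ have the least value that is at least $n\,g^\top v^j$. If this produces $\ell$ vectors, then the $\ell$ intervals $[g^\top v^j,n\,g^\top v^j)$ form a cover. All positive values lie in $[1,2\Delta]$, so $\ell\le1+\log_n(2\Delta)\le n$.

The $n^\ell$ sums $\sum_jc_jv^j$ with $c_j\in\{0,\dots,n-1\}$ have distinct inner products with $g$, because $(n-1)\sum_{i<j}g^\top v^i<g^\top v^j$. These sums are supported on $U$, and their entries have absolute value less than $n^2$. Hence $n^\ell\le(2n^2)^{|U|}\le n^{3|U|}$. $\diamond$

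Consider a step $t$ of the class, and note that $\eta_t\le1$. By (9) and Claims 2 and 3, both $h(x^t)$ and $h(x^{t+1})$ lie in $[\lambda,16n^2\lambda]$ for one of at most $6\rho n$ values of $\lambda$. So all the intervals $[\ln h(x^t),\ln h(x^{t+1})]$ of the class lie in a single set $W\subseteq\mathbb R$ of measure at most $6\rho n\ln(16n^2)$.

Let $\psi_t$ be the measure of $W\cap(-\infty,\ln h(x^t)]$. It does not decrease at a regular step, and it decreases by at most $\ln2$ at a fixing step. At each step of the class it increases by $\ln(1+\eta_t)\ge Q/(32n)$. The class therefore has at most

$$\frac{32n}{Q}\big(6\rho n\ln(16n^2)+n\big)=O(n^2)\left(\frac{\ln n}{Q}\exp\Big(-\frac{\ln n}{4Q}\Big)+\frac1Q\right)$$

steps. The sum of $\xi\exp(-\xi/4)$ over any positive geometric progression with ratio $2$ is bounded by an absolute constant. Summing over $Q$ thus gives $O(n^2)$, and so $r=O(n^2)$. $\square$

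## 6 Rank of the generalized quantile closure

Sufficiently large groups finish in one round. Doignon's theorem [3] states that a finite family of convex sets in $\mathbb R^n$ with no common integer point has a subfamily of at most $2^n$ sets with no common integer point. For each $\mathcal C\in\mathcal Z$, apply it to the sets

$$\operatorname{conv}(S\cap\mathcal X^i)\cap\Big\{x:\alpha^\top x<\min_{x'\in X}\alpha^\top x'\Big\},\qquad i\in\mathcal C.$$

This shows that $R_\kappa(n,M)=1$ for $\kappa\ge2^n$.

For smaller groups, Theorem 1 guarantees a saving of a factor $\sigma$. We show that this is the right order over an exponentially large range of $\kappa$. The construction replaces single points by sets of $\kappa+1$ points.

**Definition 4** Let $S$ and $\mathcal X^0$ be as in Definition 3. A *cluster* is a set $D\subseteq S\setminus\mathcal X^0$ of $\kappa+1$ points such that $\operatorname{conv}(D')\cap\mathbb Z^n=D'$ for every $D'\subseteq D$.

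A nonempty family of pairwise disjoint clusters defines a *cluster instance*. Its scenarios are $\kappa+1$ copies of $\mathcal X^0$, together with the sets $D\setminus\{x\}$ for all clusters $D$ of the family and all $x\in D$. They are equally likely, and $1-\epsilon=(\kappa+1)/N$.

**Lemma 6** *A cluster instance has $X=\mathcal X^0$. A point $x\in S$ belongs to $P^{r+1}$ if, for every $\alpha\in\mathbb R^n$, one of the following holds:*

*(i) some $x'\in X$ satisfies $\alpha^\top x'\le\alpha^\top x$;*

*(ii) some cluster $D\subseteq P^r$ of the family satisfies $\max_{x'\in D}\alpha^\top x'\le\alpha^\top x$.*

*Proof* A point outside $\mathcal X^0$ satisfies at most $\kappa$ scenarios, so $X=\mathcal X^0$. In case (i), Lemma 1 gives $\beta_\kappa^\alpha(S_\kappa^r)\le\alpha^\top x'\le\alpha^\top x$. In case (ii), let $\mathcal C\in\mathcal Z$ consist of the $\kappa+1$ scenarios arising from $D$. Any $\kappa$ of them share a point of $D$, so (3) again gives $\beta_\kappa^\alpha(S_\kappa^r)\le\alpha^\top x$. $\square$

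**Theorem 5** *Let $\gamma=10^{-5}$. For all sufficiently large $n$, all $14\le M\le n$ and all $1\le\kappa\le2^{\gamma n}$,*

$$R_\kappa(n,M)=\Theta\left(\frac{n^2M^2\log n}{\sigma(n,\kappa)}\right),$$

*with absolute constants.*

*Proof* The upper bound follows from Theorem 1. For the lower bound, put

$$d=n-m,\quad L=\Big\lfloor\frac{M-2}{12}\Big\rfloor,\quad s=2\sigma,\quad q=\Big\lceil\frac n{24}\Big\rceil,\quad T=\Big\lfloor\frac{dL^2}{12s}\Big\rfloor.$$

Write $x=(y,w)\in\mathbb Z^d\times\mathbb Z^m$, and let

$$S=\{-6L-1,\dots,6L+1\}^n,\qquad\mathcal X^0=\{(y,w)\in S:a^\top w\le0\}.$$

*Claim 1:* $\binom qs\ge\kappa+1$.

*Proof* The binary vectors supported on $\sigma-1$ given coordinates have squared norm less than $\sigma$, so $2^{\sigma-1}\le\kappa$. For large $n$ this implies $n/\sigma\ge12\cdot48^2$, and in particular $s\le q$. An integer vector satisfies $\|v\|_1\le\|v\|^2$. Hence (2) gives

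$$\kappa+1\le2^\sigma\binom{n+\sigma}{\sigma}\le\Big(\frac{12n}\sigma\Big)^\sigma\le\Big(\frac n{48\sigma}\Big)^{2\sigma}\le\Big(\frac qs\Big)^s\le\binom qs.\qquad\diamond$$

For $0\le t\le T$, let $Y_t:=\{u\in\{-L,\dots,L\}^d:\|u\|^2\le6st\}$. Call coordinate $i$ *free* at $u$ if $|u_i|<L$.

Each $u\in Y_T$ has $\|u\|^2\le dL^2/2$, and so has at least $d/2$ free coordinates. These take fewer than $2L$ values, and $L\le n/12\le d/6$. We can therefore form at least $(d/2-2L)/2\ge n/24$ disjoint pairs $(i,i')$ of free coordinates with $u_i=u_{i'}$.

Fix $q$ such pairs. By Claim 1, we may choose a family $\mathcal A(u)$ of $\kappa+1$ different sets, each consisting of $s$ of these pairs. Define

$$E(u):=\Big\{3u+\sum_{(i,i')\in A}(e_i-e_{i'}):\ A\in\mathcal A(u)\Big\},\qquad D(u,j):=E(u)\times\{w^j\}.$$

The set $E(u)$ consists of vertices of the cube $3u+\sum[0,1](e_i-e_{i'})$, where the sum runs over the $q$ pairs. This cube has no integer points other than its vertices. Points of $E(u)$ have entries of absolute value at most $3L$, and $a^\top w^j>0$. So $D(u,j)$ is a cluster.

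For $y\in E(u)$, rounding $y/3$ recovers $u$. Thus the clusters $D(u,j)$, for $u\in Y_T$ and $j\in[J]$, are pairwise disjoint. Consider their cluster instance, and let $\operatorname{dep}(D)$ denote the least depth of a point of $D$.

*Claim 2:* Let $t<T$, $u\in Y_t$ and $\alpha\in\mathbb R^d$. There is $u'\in Y_{t+1}$ such that $\alpha^\top y'\le\alpha^\top y$ for all $y'\in E(u')$ and $y\in E(u)$.

*Proof* Consider all sets $A$ of $s$ disjoint pairs $(i,i')$ of coordinates that are free at $u$ and satisfy $|u_i-u_{i'}|\le2$. Choose one that maximizes $\sum_{(i,i')\in A}|\alpha_i-\alpha_{i'}|$, and call the maximum $W$. Orient its pairs so that $\alpha_i\ge\alpha_{i'}$, and let

$$u':=u-\sum_{(i,i')\in A}(e_i-e_{i'}).$$

Each pair increases the squared norm by at most $6$. Only free coordinates change, each by one unit. So $u'\in Y_{t+1}$, and $\alpha^\top u'=\alpha^\top u-W$.

A coordinate that is free at $u'$ is free at $u$, and $u'_i=u'_{i'}$ implies $|u_i-u_{i'}|\le2$. Hence every member of $\mathcal A(u)\cup\mathcal A(u')$ was a candidate in the definition of $W$. It follows that

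$$\alpha^\top y'\le3\alpha^\top u'+W=3\alpha^\top u-2W\le3\alpha^\top u-W\le\alpha^\top y.\qquad\diamond$$

Now fix $j<J$. Let $x\in D(u,j)$ with $u\in Y_T$. For every $x'\in D(0,j+1)$, the point $2x-x'$ lies in $S$ and has $w$-part $\bar w^j$, so it lies in $X$.

Given $\alpha\in\mathbb R^n$, either $\alpha^\top x'\le\alpha^\top x$ for all $x'\in D(0,j+1)$, or some such $x'$ satisfies $\alpha^\top(2x-x')<\alpha^\top x$. Lemma 6 therefore gives

$$\operatorname{dep}(D(u,j))\ge1+\operatorname{dep}(D(0,j+1))\qquad(u\in Y_T).$$

For $t<T$, apply Claim 2 to the $y$-part of $\alpha$, keeping $w=w^j$. Lemma 6(ii) yields

$$\min_{u\in Y_t}\operatorname{dep}(D(u,j))\ge1+\min_{u'\in Y_{t+1}}\operatorname{dep}(D(u',j)).$$

Together these inequalities give $\operatorname{dep}(D(0,1))\ge(J-1)(T+1)$. The cluster $D(0,1)$ lies outside $\operatorname{conv}(X)$, and $L\ge M/25$. Hence the rank exceeds

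$$\frac{(J-1)dL^2}{24\sigma}=\Omega\Big(\frac{n^2M^2\log n}{\sigma}\Big).\qquad\square$$

**Corollary 1** *Fix $c_0\ge1$. For all sufficiently large $n$, all $14\le M\le n$ and all $\kappa\le n^{c_0}$, we have $R_\kappa(n,M)=\Theta(R(n,M))$, with constants depending only on $c_0$.*

*Proof* For large $n$ we have $\binom{n}{\lfloor c_0\rfloor+1}>\kappa$, so $\sigma\le\lfloor c_0\rfloor+1$. Apply Theorems 2 and 5. $\square$

## 7 Conclusion

We showed that the finite convergence theorem of [15] can be strengthened to a bound of $O(n^2M^2\log(nM))$ rounds, and that this bound is optimal up to a constant factor for $4\le M\le n^{O(1)}$. For fixed $M\ge4$, restricting to three scenarios does not lower the order of the worst case. For $14\le M\le n$, neither does grouping polynomially many scenarios.

Some cases are not settled here. For $M=3$, a gap remains between $n\log n$ and $n^2$. We have no matching bounds when $M$ is superpolynomial in $n$. Theorem 5 leaves out $M<14$, $M>n$ and group sizes between $2^{\gamma n}$ and $2^n$, and its instances may have exponentially many scenarios. Finally, our superlinear lower bounds use one inequality with large coefficients. It would be interesting to determine the worst-case rank when all constraint coefficients lie in $\{0,\pm1\}$.
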